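# Sharp Conditional Limits on the Scalability of Shapley Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley centrality, introduced by Chen and Teng, divides the total influence in an $n$-node network among its nodes. We ask how finely it can be estimated in nearly linear time. An estimate has *resolution* $\tau$ if its error at each node is a small fraction of the larger of $\tau$ and the node's centrality.

Under the combinatorial triangle detection hypothesis, we determine the exponent of the finest resolution that combinatorial algorithms can reach in nearly linear time on sparse networks. That resolution is $1$ for the linear threshold model, $\sqrt n$ for the independent cascade model, and $n$ for general threshold models with efficiently updatable local functions. For independent cascades, such algorithms cannot even separate centrality $O(1)$ from centrality $n^{1/2-\gamma}$, for any fixed $\gamma\in(0,1/2)$. For general threshold models, the Orthogonal Vectors hypothesis gives a tight time bound of $n^{2\pm o(1)}/\tau$ for arbitrary algorithms.

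We also classify all centrality measures that satisfy Chen and Teng's four qualitative axioms and give every sink node a value in $[0,1]$. The conditional $\sqrt n$ barrier for independent cascades applies to all of them except the constant measure.

## 1 Introduction

A centrality measure summarizes a network by one number per node. When the network carries a diffusion process, this number should describe the node's role in that process. Chen and Teng [9] proposed the Shapley value of the influence spread function for this purpose, and compared it with *single node influence* (SNI), the spread of a node acting alone. They asked two things of a centrality measure. It should follow from natural axioms, and it should be *scalable*, that is, computable in nearly linear time.

They met the first requirement with five axioms, and the second only in part. Consider a network with $n$ nodes and $m$ edges, and let $\psi^{(k)}\ge1$ be the $k$-th largest Shapley centrality. Their algorithm estimates every value $\psi_x$ to within $\varepsilon\max\{\psi_x,\psi^{(k)}\}$. Its running time is $\tilde O((m+n)/\varepsilon^2)$ times the ratio of an average influence spread to $\psi^{(k)}$.

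This ratio can be of order $n$, and it matters in practice. One of their DBLP instances took almost a week for Shapley centrality and half a minute for SNI. They also left open whether general threshold models admit efficient algorithms, and whether some intermediate measure would serve better.

We therefore ask: *how finely can Shapley centrality be estimated in nearly linear time, and can another measure with the same qualitative properties do better?*

Call an estimate with error $\varepsilon\max\{\psi_x,\tau\}$ an estimate at resolution $\tau$. The average Shapley centrality is $1$, so $\tau=1$ is the natural target. The table gives our answer for $m=O(n)$, where $\gamma>0$ is an arbitrarily small constant. The last column refers to combinatorial algorithms and assumes the triangle detection hypothesis of Section 2.3.

| Model | Scalable at resolution | Not scalable at resolution |
|---|---|---|
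| Linear threshold (LT) | $1$ | $n^{-\gamma}$ |
| Independent cascade (IC) | $\sqrt n$ | $n^{1/2-\gamma}$ |
| General threshold, with efficient updates | $n/\mathrm{polylog}\,n$ | $n^{1-\gamma}$ |

The IC row is the main result. It extends to every density $m=\Theta(n^\beta)$ with $1\le\beta<2$, where the threshold becomes $n/\sqrt m$. Under the same hypothesis, it shows that no combinatorial algorithm removes the ratio from Chen and Teng's running time for all $k$.

Changing the measure does not help. We replace their fifth axiom, which prescribes specific numerical values, by a mild bound on the centrality of sink nodes. The resulting measures correspond exactly to probability distributions on $[0,1]$, and every nonconstant one inherits the IC lower bound.

Our contributions are thus (a) an axiomatic classification, in Section 3; (b) sampling algorithms, in Section 4; and (c) conditional lower bounds showing where these algorithms cease to be scalable for good reason, in Section 5. The technical proofs are in the appendix.

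### 1.1 Related Work

The algorithm of [9] is based on the reverse reachable sets of Borgs et al. [4]. Chen, Teng and Zhang [10] extend its framework to distance-based centralities. Becker, D'Angelo and Gilbert [3] study the choice of a group with largest Shapley centrality, and Michalak et al. [15] treat local network games. Shen, Gilad and Roy [19] restrict the players to a given seed set, and obtain #P-hardness and sampling algorithms for that problem.

Influence maximization is now scalable for every seed budget [18, 22]. Our notion of resolution parallels the significance threshold used for PageRank in [5]. We know of no published superlinear lower bound for approximating the Shapley centrality of [9].

Several of our tools are borrowed.

- The upper bounds combine randomly truncated search [7], fast sampling of live edges [13], and permutation sampling [6]. We include them to show that the lower bounds are sharp.
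- The classification uses the basis of critical set instances from [9] and Owen's multilinear extension [17]. It is analogous to the classification of semivalues by Dubey, Neyman and Weber [11], but it retains normalization.
- Encoding triangles by reachability is standard [1].
- In our IC construction a path pays once for each distinct node that it exposes, as in secluded connectivity [8].
- Our general threshold construction uses von Neumann's multiplexing [16].

## 2 Influence, Centrality, and Resolution

### 2.1 Social Influence Models

An *influence instance* on a finite set $V$ specifies, for each seed set $S$, the distribution of a random activated set $\boldsymbol I(S)\supseteq S$, with $\boldsymbol I(\emptyset)=\emptyset$. These distributions form its *profile*. The influence spread is $\sigma(S)=\mathbb E|\boldsymbol I(S)|$.

We use three models of Kempe, Kleinberg and Tardos [14], each on a simple directed graph with $m\ge1$ edges.

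- In the **IC model**, each edge is *live* independently with a given probability.
- In the **LT model**, each node independently selects at most one incoming edge to be live, according to given weights.
- In the **general threshold model**, node $v$ has a monotone function $f_v$ on sets of in-neighbors, with $f_v(\emptyset)=0$, and an independent uniform threshold in $(0,1]$. It becomes active once $f_v$ of its active in-neighbors reaches the threshold.

In the first two models, $\boldsymbol I(S)$ is the set reachable from $S$ along live edges. The third has *efficient updates* if $f_v$ can be updated in polylogarithmic time when an in-neighbor becomes active. An example is the rule that $v$ becomes active once a fixed number of its in-neighbors are active.

### 2.2 Shapley Centrality and Its Estimation

The Shapley centrality of $x$ is $\psi_x=\mathbb E[\sigma(\boldsymbol Q\cup\{x\})-\sigma(\boldsymbol Q)]$, where $\boldsymbol Q$ is the set of nodes before $x$ in a uniformly random order.

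In the IC and LT models, let $\boldsymbol R_v$ be the set of nodes that reach $v$ along live edges, including $v$ itself. Define

$$\psi^{[\alpha]}_x=\sum_{v\in V}\mathbb E\left[\frac{\mathbb I\{x\in\boldsymbol R_v\}}{|\boldsymbol R_v|^{\alpha}}\right],\qquad 0\le\alpha\le1.\tag{1}$$

The Shapley Centrality Identity of [9] states that $\psi=\psi^{[1]}$. Since $\psi^{[0]}$ is SNI, this family interpolates between the two measures.

**Definition 1 (Resolution).** A vector $\hat\psi$ estimates $\psi$ at resolution $\tau$ if $|\hat\psi_x-\psi_x|\le\varepsilon\max\{\psi_x,\tau\}$ for all $x$. In lower bounds we fix $\varepsilon=1/4$.

**Definition 2 (Gap Problem).** In $\mathrm{Gap}(a,b)$ we are given an instance and a set $X$ of nodes. We must distinguish $\max_{x\in X}\psi_x\le a$ from $\max_{x\in X}\psi_x\ge b$.

Both definitions also apply to other measures. An estimate at resolution $\tau$ solves $\mathrm{Gap}(a,b)$ whenever $b\ge\max\{4a,\tau\}$. Indeed, the largest estimate on $X$ is at most $b/2$ in the first case and at least $3b/4$ in the second.

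### 2.3 Complexity Assumptions

Algorithms may be randomized, with success probability at least $2/3$. For upper bounds we count arithmetic operations and random draws at unit cost. All probabilities in our hard instances are rationals with $O(\log n)$ bits.

**Assumption 1 (Triangle Detection).** For every $\delta>0$, no combinatorial algorithm detects a triangle in an $N$-node graph in time $O(N^{3-\delta})$.

This is equivalent to the combinatorial Boolean matrix multiplication hypothesis [20]. As usual, "combinatorial" is an informal term. It excludes algebraic methods such as fast matrix multiplication, and it includes sampling and graph search. The formal content of each lower bound under Assumption 1 is an explicit reduction that uses no such algebra. These bounds do not rule out algebraic algorithms.

**Assumption 2 (Orthogonal Vectors).** For every $\delta>0$, no algorithm decides in time $O(N^{2-\delta})$ whether two lists of $N$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2N\rceil$, contain an orthogonal pair with one vector from each list.

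This follows from the randomized Strong Exponential Time Hypothesis [21]. We do not use the 3SUM or APSP hypotheses, which were recently refuted [2].

## 3 Axiomatic Characterization

A centrality measure $\varphi$ assigns a vector in $\mathbb R^V$ to every instance. As in the uniqueness proof of [9], we identify an instance with its profile.

A node $v$ is a *sink* if $\boldsymbol I(S\cup\{v\})$ has the distribution of $\boldsymbol I(S)\cup\{v\}$ for every $S\not\ni v$. *Deleting* a sink $v$ gives the instance $S\mapsto\boldsymbol I(S)\setminus\{v\}$ on $V\setminus\{v\}$. The first four axioms are those of [9].

**Axiom 1 (Anonymity).** Renaming the nodes does not change their centralities.

**Axiom 2 (Normalization).** The centralities sum to $|V|$.

**Axiom 3 (Independence of Sink Nodes).** Deleting one sink does not change the centrality of another.

**Axiom 4 (Bayesian Influence).** The centrality vector of a mixture of instances is the same mixture of their centrality vectors.

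The fifth axiom of [9] assigns the value $r/(r+1)$ to a sink that is activated only by $r$ nodes acting together. We replace it by a condition that both SNI and Shapley centrality satisfy.

**Axiom 5 (Bounded Sinks).** Every sink has centrality in $[0,1]$.

To describe the solutions, write $g_v(S)=\Pr[v\in\boldsymbol I(S)]$. For $u\ne v$, let

$$\Delta_{uv}(\lambda)=\mathbb E[g_v(\boldsymbol S\cup\{u\})-g_v(\boldsymbol S)],$$

where $\boldsymbol S$ contains each node of $V\setminus\{u,v\}$ independently with probability $\lambda$. For a probability measure $\mu$ on $[0,1]$, put

$$t_{uv}=\int_0^1\mu((\lambda,1])\,\Delta_{uv}(\lambda)\,d\lambda,\qquad \varphi^\mu_x=1+\sum_{v\ne x}(t_{xv}-t_{vx}).\tag{2}$$

Informally, node $v$ holds one unit of credit and draws a deadline from $\mu$. The other nodes become seeds at independent uniform times. A seed whose arrival activates $v$ before the deadline receives the unit.

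**Theorem 1 (Classification).** *A centrality measure satisfies Axioms 1–5 if and only if it equals $\varphi^\mu$ for some $\mu$, and this $\mu$ is unique. The uniform distribution gives Shapley centrality, and the point mass at $0$ gives the constant measure.*

*Moreover, let $\kappa$ be the mean of $\mu$. On every instance in which all $g_v$ are monotone and submodular, including all IC and LT instances,*

$$\kappa(\psi_x-1)\le\varphi^\mu_x\le2\psi_x+1.\tag{3}$$

The first four axioms leave one free parameter for each coalition size. Axiom 5 turns out to be exactly the condition for these parameters to form a moment sequence. By (3), every nonconstant solution agrees with Shapley centrality on IC instances, up to a constant factor and an additive constant. The proof is in Appendix A.

## 4 Scalable Algorithms

For the IC and LT models and $0<\alpha\le1$, we repeat the following trial.

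> **Capped reverse search.**
> 1. Draw a uniform node $\boldsymbol v$ and an independent integer $\boldsymbol B$ with $\Pr[\boldsymbol B\ge i]=i^{-\alpha}$ for $i\ge1$.
> 2. Explore $\boldsymbol R_{\boldsymbol v}$ backward, and abandon the trial as soon as more than $\boldsymbol B$ nodes have been found.
> 3. If the search finishes, give one point to each node of $\boldsymbol R_{\boldsymbol v}$.

The estimate for a node is $n$ times its average score. For general threshold models we sample permutations instead.

**Theorem 2 (Upper Bounds).** *Let $0<\varepsilon<1$ and $0<\tau\le n$. With probability at least $1-1/n$, one can obtain an estimate at resolution $\tau$ in expected time*

*(a) $\tilde O(m+n+n/(\tau\varepsilon^2))$ for $\psi$ in the LT model;*

*(b) $\tilde O(m+n+nm^{1-\alpha/2}/(\tau\varepsilon^2))$ for $\psi^{[\alpha]}$ in the IC model, where $0<\alpha\le1$;*

*(c) $\tilde O((m+n)n/(\tau\varepsilon^2))$ for $\psi$ in general threshold models with efficient updates.*

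The first two bounds differ because a reverse reachable set of size $s$ contains at most $s$ live edges in the LT model, but may contain about $s^2$ in the IC model. Part (b) is scalable at resolution $n/m^{\alpha/2}$. The proof is in Appendix B.

## 5 Limits of Scalability

### 5.1 The Independent Cascade Model

Fix $\beta\in[1,2)$. Both theorems of this subsection concern acyclic IC instances with $n^\beta\le m=O(n^\beta)$. Hidden constants may depend on the fixed parameters.

**Theorem 3 (Independent Cascade).** *Under Assumption 1, the following hold.*

*(a) Let $\tau=n^\theta$ with $0\le\theta<1-\beta/2$. For all constants $K>13$ and $\delta>0$, no combinatorial algorithm solves $\mathrm{Gap}(13\tau,K\tau)$ for $\psi$ in time*

$$O\left(m^{1-\delta}\Big(\frac{n}{\tau\sqrt m}\Big)^{1/3}\right).$$

*(b) Let $0<\alpha\le1$ and $0<\gamma<\alpha(1-\beta/2)$. There are constants $C,\delta>0$ such that no combinatorial algorithm solves $\mathrm{Gap}(Cn^{1-\alpha},\,n^{1-\gamma}/m^{\alpha/2})$ for $\psi^{[\alpha]}$ in time $O(m^{1+\delta})$.*

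On sparse networks, part (a) gives the lower bound $n^{7/6-o(1)}$ at resolution $1$. Part (b) matches the threshold of Theorem 2(b) for every $\alpha\in(0,1]$. For Shapley centrality the transition is abrupt. Values above $\sqrt n$ can be estimated within a factor $1\pm\varepsilon$ in nearly linear time, whereas $n^{1/2-\gamma}$ cannot be told apart from a constant.

The idea of the proof is as follows. Triangle detection reduces to asking whether some $a_j$ reaches its own partner $b_j$ in a digraph $H$. Paths from $a_i$ to $b_j$ with $i\ne j$ may be abundant, so we need a test for equality of indices.

The factor $1/|\boldsymbol R_v|$ supplies such a test. We give each index a *guard* that influences both its entrance to $H$ and its exit. A large crowd influences each guard, except with a small probability $q$. A path through $H$ earns substantial credit only if the crowd misses every guard along it. This has probability $q$ when the two indices agree, and $q^2$ when they differ.

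For part (b) we place copies of $H$ in series. They are arranged so that a path which changes its index at every stage must meet many distinct guards. The proof is in Appendix C.

Combining the lower bound with the classification gives an impossibility theorem.

**Theorem 4 (Axioms versus Scalability).** *Let $\varphi$ be a nonconstant measure satisfying Axioms 1–5, and let $0<\gamma<1-\beta/2$. Under Assumption 1, no combinatorial algorithm estimates $\varphi$ on these IC instances at resolution $n^{1-\gamma}/\sqrt m$ in time $O(m^{1+\gamma/7})$.*

*Proof.* By Theorem 1, $\varphi=\varphi^\mu$ with $\kappa>0$. Put $\tau=n^{1-\beta/2-\gamma}\ge n^{1-\gamma}/\sqrt m$, and choose $K$ with $\kappa(K-1)\ge108$.

By (3), the two cases of $\mathrm{Gap}(13\tau,K\tau)$ have $\max_X\varphi\le27\tau$ and $\max_X\varphi\ge108\tau$. An estimate at the stated resolution separates them. Since $(n/(\tau\sqrt m))^{1/3}=\Theta(n^{\gamma/3})=\Omega(m^{\gamma/6})$, the stated running time contradicts Theorem 3(a). ∎

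This also covers the top-$k$ guarantee of [9] with $k=\lceil n^\gamma\sqrt m\rceil$. Our instances have $\lfloor n/4\rfloor$ isolated nodes, so $\psi^{(k)}\ge1$. The centralities are nonnegative and sum to $n$, so $\psi^{(k)}\le n/k\le n^{1-\gamma}/\sqrt m$.

### 5.2 The Linear Threshold Model

**Theorem 5 (Linear Threshold).** *Let $0<\gamma\le1$. Under Assumption 1, no combinatorial algorithm estimates $\psi$ at resolution $n^{-\gamma}$ on LT instances with $m=O(n)$ in time $O(n^{1+\gamma/10})$.*

In this model a reverse reachable set is traced by a backward walk. We make the walk very long unless it closes a cycle, so that small centrality values reveal short cycles. The proof is in Appendix D.

### 5.3 The General Threshold Model

**Theorem 6 (General Threshold).** *Consider instances of bounded in-degree in which each node becomes active once a fixed number of its in-neighbors are active.*

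*(a) Let $0\le\theta<1$ and $\delta>0$. Under Assumption 2, no algorithm estimates $\psi$ at resolution $n^\theta$ in time $O(n^{2-\theta-\delta})$.*

*(b) Let $0<\gamma<1$. Under Assumption 1, no combinatorial algorithm estimates $\psi$ at resolution $n^{1-\gamma}$ in time $O(n^{1+\gamma/4})$.*

*The degree bound depends on the fixed parameters.*

Part (a) matches Theorem 2(c). Under Assumption 2, permutation sampling therefore has the optimal exponent at every such resolution. The hard instances are not submodular. The proof is in Appendix E.

## 6 Conclusion and Future Work

Under the triangle detection hypothesis, the three standard models have three different thresholds for scalable combinatorial estimation of Shapley centrality. In the IC model the obstacle is shared by every nonconstant measure satisfying Axioms 1–5.

Three questions remain open.

- At resolution $1$ on sparse IC instances, our bounds on the exponent are $7/6$ and $3/2$. What is its true value?
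- Our top-$k$ lower bound needs $k$ to exceed $\sqrt m$ by a polynomial factor. Is the top-$k$ guarantee scalable on all IC instances when $k$ is constant?
- What is the threshold for submodular threshold models of bounded degree?

# Appendix

## A Proof of Theorem 1

### Soundness

Axioms 1, 2 and 4 are immediate from (2).

Let $G_v(\lambda)=\mathbb E[g_v(\boldsymbol S)]$, where $\boldsymbol S$ contains each node other than $v$ independently with probability $\lambda$. Then $G_v(0)=0$ and $G_v'=\sum_{u\ne v}\Delta_{uv}$. Fubini's theorem gives $\sum_{u\ne v}t_{uv}=\int G_v\,d\mu$. Hence

$$\varphi^\mu_x=\Big(1-\int G_x\,d\mu\Big)+\sum_{v\ne x}t_{xv},\tag{4}$$

and the term in parentheses lies in $[0,1]$.

Adding a sink $x$ to the seed set does not change the activation probability of any other node. The last sum in (4) therefore vanishes, which proves Axiom 5.

If $v$ is a second sink, then $g_x(S\cup\{v\})=g_x(S)$ for all $S\subseteq V\setminus\{x,v\}$, and deleting $v$ preserves these values. So $G_x$ is unchanged, which proves Axiom 3.

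### Completeness

For $\emptyset\ne R\subseteq U\subseteq V$, the *critical set instance* $\mathcal I_{R,U}$ maps $S$ to $S\cup U$ if $S\supseteq R$, and to $S$ otherwise. The *null instance* maps every $S$ to itself. We use two known facts.

**Fact 1 ([9, Appendix A.1]).** *Every profile on $V$ is an affine combination of the profiles of the null instance and the critical set instances.*

**Fact 2 (Hausdorff's Moment Theorem [12]).** *Suppose that $\nu_0=1$ and*

$$D_{a,b}:=\sum_{j=0}^b(-1)^j\binom bj\nu_{a+j}\ge0\qquad\text{for all integers }a,b\ge0.$$

*Then there is a unique probability measure $\mu$ on $[0,1]$ with $\nu_r=\int\lambda^r\,d\mu$ for all $r$.*

Let $\varphi$ satisfy Axioms 1–4. Axiom 4 extends to affine combinations, since we can move the negative terms to the other side and normalize. Put $\nu_0=1$. For $|R|=r\ge1$ and $V=R\cup\{v\}$ with $v\notin R$, put $\nu_r=1-\varphi_v(\mathcal I_{R,V})$.

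We first show that the sequence $(\nu_r)$ determines $\varphi$. By Axioms 1 and 2, all values in the null instance are $1$. In $\mathcal I_{R,U}$ every node outside $R$ is a sink, and deleting it leaves a critical set instance. There are three kinds of nodes.

- If $v\in U\setminus R$, delete all other nodes outside $R$. Axiom 3 gives $\varphi_v=1-\nu_{|R|}$.
- If $v\notin U$, delete $U\setminus R$. This leaves the null instance, so $\varphi_v=1$.
- The nodes of $R$ share the remaining total equally, by Axioms 1 and 2.

Fact 1 now determines $\varphi$ on every instance.

Next, assume Axiom 5. Take a set $W\not\ni v$ and a function $g:2^W\to\{0,1\}$ with $g(\emptyset)=0$. Consider the instance on $W\cup\{v\}$ in which a seed set $S$ activates itself, together with $v$ when $g(S\cap W)=1$. The node $v$ is a sink. Expand

$$g(S)=\sum_{\emptyset\ne R\subseteq W}\hat g(R)\,\mathbb I\{S\supseteq R\}.$$

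The profile of this instance is the affine combination with coefficient $\hat g(R)$ on $\mathcal I_{R,R\cup\{v\}}$ and the remaining weight on the null instance. Thus $\varphi_v=1-\sum_R\hat g(R)\nu_{|R|}$. We make two choices of $g$.

- Let $g(S)=\mathbb I\{S=T\}$, where $|T|=a\ge1$ and $|W|=a+b$. Then $\varphi_v=1-D_{a,b}$, so $D_{a,b}\ge0$.
- Let $g(S)=\mathbb I\{S\ne\emptyset\}$, where $|W|=b$. Then $\varphi_v=D_{0,b}$, so $D_{0,b}\ge0$.

Fact 2 gives a unique $\mu$ with moments $\nu_r$. In the instance defining $\nu_r$ we have $G_v(\lambda)=\lambda^r$. By (4), $\varphi^\mu$ has the same sequence as $\varphi$, and hence $\varphi=\varphi^\mu$.

Shapley centrality satisfies Axioms 1–4 with $\nu_r=1/(r+1)$ [9, Theorem 1]. It therefore corresponds to the uniform distribution. The point mass at $0$ makes every $t_{uv}$ zero.

### Comparison with Shapley Centrality

If $g_v$ is monotone and submodular, then $\Delta_{xv}$ is nonnegative and nonincreasing. Put $J_x=\sum_{v\ne x}\int_0^1\Delta_{xv}(\lambda)\,d\lambda$.

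The function $\lambda\mapsto\mu((\lambda,1])$ is nonincreasing, is at most $1$, and has integral $\kappa$. Chebyshev's integral inequality and (4) give

$$\kappa J_x\le\varphi^\mu_x\le J_x+1.$$

For the uniform distribution this reads $J_x/2\le\psi_x\le J_x+1$. Combining the two proves (3). In the IC and LT models, $g_v(S)=\Pr[S\cap\boldsymbol R_v\ne\emptyset]$ is monotone and submodular. ∎

## B Proof of Theorem 2

Suppose that one trial gives each node $x$ a score in $[0,1]$ whose mean is its centrality divided by $n$. Run $T=\lceil3n\ln(2n^2)/(\varepsilon^2\tau)\rceil$ independent trials. By the Chernoff bound, $n$ times the average score violates Definition 1 at a given node with probability at most

$$2\exp\big(-\varepsilon^2T\tau/(3n)\big)\le n^{-2}.$$

A union bound covers all nodes. It remains to check the mean and the cost of a trial.

In capped reverse search, a realization $R$ is completed with probability $|R|^{-\alpha}$. By (1), the mean score is $\psi^{[\alpha]}_x/n$.

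**(a)** In the LT model with $\alpha=1$, the search takes at most $\min\{\boldsymbol B,n\}$ steps. This has expectation $O(\log n)$, and each step is a binary search over cumulative weights.

**(b)** At each node, list the incoming edges of probability $1$ separately. For the other incoming edges, store the prefix sums of $-\ln(1-p_e)$. The next live incoming edge can then be generated by one exponential random draw and one binary search.

Every generated edge, except possibly the last, joins two of the first $\boldsymbol B$ nodes found. A trial therefore costs $\tilde O(\min\{\boldsymbol B^2,m\})$, and

$$\mathbb E\min\{\boldsymbol B^2,m\}\le\int_0^m z^{-\alpha/2}\,dz\le2m^{1-\alpha/2}.$$

**(c)** Draw all thresholds and a random order. Add the nodes as seeds in this order, and continue the cascade after each addition. The score of a node is the number of nodes newly activated at its turn, divided by $n$.

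By monotonicity, the active set after each turn is the one that the current seeds would produce if seeded together. The mean score is thus $\psi_x/n$. Each edge is processed at most once, so a trial costs $\tilde O(m+n)$. ∎

## C Proof of Theorem 3

### C.1 The Construction

Let $H$ be a digraph with at most $s$ nodes and at most $M$ edges, where $M\ge s$. Let $(a_j,b_j)$, $j\in[r]$, be pairs of its nodes, where $2\le r\le s$.

Call maps $h_1,\dots,h_c:[r]\to[p]$, with $p\le r$, *$D$-spreading* if every sequence $j_0,\dots,j_c$ satisfying

$$j_{\ell-1}\ne j_\ell\quad\text{and}\quad h_\ell(j_{\ell-1})=h_\ell(j_\ell)\qquad\text{for all }\ell\in[c]\tag{5}$$

has at least $D$ distinct entries.

**Lemma 1 (Spreading Maps).** *For $c=p=1$, the constant map is $2$-spreading. For $D\ge2$, $c=\binom D2$, a prime $p\ge c$, and $r=p^2$, there are $D$-spreading maps.*

*Proof.* The first claim is clear. For the second, identify $[r]$ with $\mathbb F_p^2$ and put $h_\ell(u,v)=u+\ell v$. Two distinct points agree under at most one of these maps. The $c$ unordered pairs $\{j_{\ell-1},j_\ell\}$ in (5) are therefore distinct, which requires at least $D$ distinct entries. ∎

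Given such maps, a number $q\in(0,1)$, and an integer $L\ge1$, we build an IC instance. Edges have probability $1$ unless stated otherwise.

1. **Copies.** Take disjoint copies $H_{\ell,z}$ of $H$ for $\ell\in[c]$ and $z\in[p]$.
2. **Relays.** Add nodes $y_{\ell,j}$ for $0\le\ell\le c$ and $j\in[r]$. Write $x_j=y_{0,j}$ and $X=\{x_1,\dots,x_r\}$.
3. **Followers.** Add a node $t$ with edges to $L$ new nodes, called followers.
4. **Gates.** For $\ell\in[c]$ and $j\in[r]$, add an edge of probability $1/r$ from $y_{\ell-1,j}$ to the node $a_j$ of $H_{\ell,h_\ell(j)}$. Also add an edge of probability $1/r$ from each $y_{c,j}$ to $t$. Each relay thus has exactly one outgoing edge, called its gate.
5. **Exits.** For $\ell\in[c]$ and $j\in[r]$, add an edge from the node $b_j$ of $H_{\ell,h_\ell(j)}$ to $y_{\ell,j}$.
6. **Guards.** For each $j$, add a node $w_j$ with edges to $y_{0,j},\dots,y_{c,j}$.
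7. **Crowd.** Add a node $o$ with $L$ new in-neighbors. Give it an edge of probability $1-q$ to each guard.
8. **Ballast.** Add a node $o'$ with $s$ new in-neighbors. Give it an edge to each $x_j$.

The instance has $2L+O(cps)$ nodes and $2L+O(cpM)$ edges. It is acyclic if $H$ is.

**Lemma 2 (Equality Test).** *Let $0<\alpha\le1$. If $a_i$ reaches $b_i$ in $H$, then*

$$\psi^{[\alpha]}_{x_i}\ge\frac{Lq}{(er)^{c+1}(8cs)^\alpha}.\tag{6}$$

*If no $a_j$ reaches $b_j$, then for every $i$,*

$$\psi^{[\alpha]}_{x_i}\le4cs^{1-\alpha}+L^{1-\alpha}+\frac{Lq^D}{rs^\alpha}.\tag{7}$$

*Proof.* For (6), consider the event that the $c+1$ gates of index $i$ are live, all other gates are dead, and the edge $(o,w_i)$ is dead. Its probability is

$$q\,r^{-(c+1)}(1-1/r)^{(r-1)(c+1)}\ge q\,(er)^{-(c+1)}.$$

On this event, $x_i$ reaches every follower $f$. The only edges entering a copy of $H$ are gates. Hence $\boldsymbol R_f$ consists of $f$, $t$, $w_i$, the $c+1$ relays of index $i$, the $s+1$ ballast nodes, and some nodes of the $c$ copies $H_{\ell,h_\ell(i)}$. Its size is at most $(c+1)s+c+5\le8cs$. Summing (1) over the followers proves (6).

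For (7), note that every reverse reachable set containing $x_i$ also contains the ballast, and so has size at least $s$. We split (1) into three parts.

*Roots that are not followers.* Apart from itself, $x_i$ can reach at most $cps+cr+1$ such nodes. It reaches none of them unless its gate is live. Since $p\le r$, these roots contribute at most

$$\Big(1+\frac{cps+cr+1}{r}\Big)s^{-\alpha}\le4cs^{1-\alpha}.$$

*Followers $f$ with $o\in\boldsymbol R_f$.* Here $|\boldsymbol R_f|\ge L$, so the total contribution is at most $L^{1-\alpha}$.

*Followers $f$ with $o\notin\boldsymbol R_f$.* A live path from $x_i$ to $f$ visits relays $y_{0,j_0},\dots,y_{c,j_c}$ with $j_0=i$. Between consecutive relays, it runs from $a_{j_{\ell-1}}$ to $b_{j_\ell}$ inside a single copy. This forces $h_\ell(j_{\ell-1})=h_\ell(j_\ell)$. It also forces $j_{\ell-1}\ne j_\ell$, because no $a_j$ reaches $b_j$.

So (5) holds, and the guards of at least $D$ distinct indices lie in $\boldsymbol R_f$. The edges from $o$ to these guards must all be dead. For a fixed sequence, the probability that its gates are live and these edges are dead is at most $r^{-(c+1)}q^D$. There are at most $r^c$ sequences, so

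$$\Pr[x_i\in\boldsymbol R_f,\ o\notin\boldsymbol R_f]\le q^D/r.$$

This part contributes at most $Lq^D/(rs^\alpha)$. ∎

### C.2 Encoding Triangles

Let $F$ be a simple undirected graph on $N$ nodes, with $N$ large. Cover its nodes by $\lceil N/r\rceil$ batches of size $r\le N$.

For a batch $v_1,\dots,v_r$, let $H$ have nodes $a_j,b_j$ for $j\in[r]$, and nodes $u',u''$ for each node $u$ of $F$. Add the edges $(a_j,u')$ and $(u'',b_j)$ whenever $u$ is adjacent to $v_j$. Add the edge $(u',v'')$ whenever $u$ and $v$ are adjacent.

Then $a_j$ reaches $b_j$ exactly when $v_j$ lies in a triangle. The graph $H$ is acyclic, and we may take $s=4N$ and $M=3N^2$.

In both parts below we choose $n$ so that $cps=o(n)$ and $cpM=O(n^\beta)$, and we set $L=\lfloor n/6\rfloor$. The construction then uses at most $n/2$ nodes. Add $\lfloor n/4\rfloor$ isolated nodes, and place an acyclic graph with $\lceil n^\beta\rceil$ edges on further new nodes, bringing the total to $n$. By (1), this padding does not change the values on $X$. It ensures that $n^\beta\le m=O(n^\beta)$.

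We run the assumed algorithm $O(\log N)$ times on each batch and take the majority answer. With high probability, all batches are then answered correctly.

### C.3 Proof of Part (a)

Take $c=p=1$ and $D=2$. Set

$$n=\lceil N^{2/\beta}\rceil,\qquad A=\lceil60K\rceil,\qquad r=\left\lfloor\Big(\frac{L}{A^2s\tau}\Big)^{1/3}\right\rfloor,\qquad q=\frac1{Ar}.$$

Then $m=\Theta(N^2)$ and $r=\Theta((n/(\tau\sqrt m))^{1/3})$. Since $0\le\theta<1-\beta/2$, we have $N^{\Omega(1)}\le r\le N$. Moreover,

$$A^2r^3s\tau\le L\le8A^2r^3s\tau.$$

If the batch meets a triangle, (6) gives a value of at least $A\tau/(8e^2)\ge K\tau$. Otherwise, (7) bounds every value on $X$ by $5+8\tau\le13\tau$.

An algorithm with the stated running time takes $O(m^{1-\delta}r)$ time per run. Including the construction, we detect a triangle in time

$$\tilde O\Big(\frac Nr\,(m^{1-\delta}r+m)\Big)=\tilde O(N^{3-2\delta}+N^3/r).$$

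This contradicts Assumption 1. ∎

### C.4 Proof of Part (b)

Let $D=\lceil4/\gamma\rceil$ and $c=\binom D2$. Fix $\eta>0$ with $\eta<2/\beta-1$ and $2\eta(c+1)\le\gamma/4$. Choose a prime $p\in[N^\eta,2N^\eta]$, use the maps of Lemma 1, and set

$$r=p^2,\qquad n=\lceil(pN^2)^{1/\beta}\rceil,\qquad q=1/\lceil n^{1/D}\rceil.$$

For large $N$ we have $p\ge c$ and $r\le N\le n$. Also $cps=O(N^{1+\eta})=o(n)$ and $m=\Theta(pN^2)$.

Suppose that the batch meets no triangle. Since $Lq^D\le1$, inequality (7) bounds every value on $X$ by $(4c+2)n^{1-\alpha}$. We take $C=4c+2$.

Suppose instead that the batch meets a triangle. We have $q=\Omega(n^{-\gamma/4})$, $r^{c+1}=O(n^{\gamma/4})$, and $s=O(\sqrt m)$. By (6), some value on $X$ is $\Omega(n^{1-\gamma/2}/m^{\alpha/2})$. For large $N$ this exceeds $n^{1-\gamma}/m^{\alpha/2}$.

An algorithm with running time $O(m^{1+\delta})$ therefore detects a triangle in time

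$$\tilde O\Big(\frac N{p^2}\,(pN^2)^{1+\delta}\Big)=\tilde O(N^{3-\eta+3\delta}).$$

For $\delta=\eta/4$, this contradicts Assumption 1. ∎

## D Proof of Theorem 5

Let $F$ be a simple undirected graph on $N$ nodes, with $N$ large. Set

$$d=\lceil N^{\gamma/3}\rceil,\qquad q=\frac1{4d},\qquad L=\lceil N^3/d\rceil.$$

**Construction.** Split the nodes of $F$ into $\lceil N/d\rceil$ blocks of size at most $d$. For each ordered triple of blocks, repetitions allowed, take fresh copies $B_0,B_1,B_2$ of the three blocks. Add an edge from $u\in B_i$ to $v\in B_{i+1\bmod3}$ whenever $u$ and $v$ are adjacent in $F$.

Let $X$ be the set of all these nodes. Inside $X$, all in-degrees and out-degrees are at most $d$, and every directed cycle has length divisible by $3$. There is a directed $3$-cycle exactly when $F$ has a triangle.

Give each of these edges weight $q/d$. Add a directed path of $L$ new nodes, with edges of weight $1$, ending at a node $o$. Join $o$ to each node of $X$ by an edge that brings that node's total incoming weight to $1$. Then $n=\Theta(L)$ and $m=O(n)$. Since $q^{-6}=O(N^{2\gamma})=o(L^\gamma)$, we have $q^6\ge1/L$ and $q^6\ge n^{-\gamma}$.

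**If $F$ has a triangle.** Let $x$ lie on a directed $3$-cycle. With probability $(q/d)^3$ this cycle is live, and then $|\boldsymbol R_x|=3$. Hence

$$\psi_x\ge\tfrac13(q/d)^3=\tfrac{64}{3}q^6>21q^6.$$

**If $F$ has no triangle.** Fix $x\in X$. Only roots $v\in X$ contribute to $\psi_x$. At most $d^k$ paths with $k$ edges start at $x$, and each is live with probability $(q/d)^k$. So $\sum_v\Pr[x\in\boldsymbol R_v]\le2$, and the outcomes with $o\in\boldsymbol R_v$ contribute at most $2/L$.

Now suppose that $x\in\boldsymbol R_v$ and $o\notin\boldsymbol R_v$. Follow the selected incoming edges backward to obtain a walk $v=v_0,v_1,\dots$. This walk stays in $X$ and enters a cycle of length at least $6$.

Let $k$ be the first index with $v_k=x$, and put $k'=\max\{k,6\}$. The first $k'$ edges of the walk have distinct heads, so a given such sequence is live with probability $(q/d)^{k'}$. Over all roots, there are at most $d^{k'}$ such sequences with $x$ in position $k$. Since $|\boldsymbol R_v|\ge6$, we obtain

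$$\psi_x\le\frac2L+\frac16\sum_{k\ge0}q^{\max\{k,6\}}\le\frac2L+\frac86\,q^6\le4q^6.$$

An estimate at resolution $n^{-\gamma}$ solves $\mathrm{Gap}(4q^6,21q^6)$, and so decides whether $F$ has a triangle. Finally,

$$n^{1+\gamma/10}=O\big(N^{(3-\gamma/3)(1+\gamma/10)}\big)=O(N^{3-\gamma/30}),$$

which contradicts Assumption 1. ∎

## E Proof of Theorem 6

By a circuit we mean a monotone Boolean circuit without constants, whose AND and OR gates each have two distinct arguments. Inputs count as gates. An input is *sufficient* if the circuit is true when that input alone is true.

**Lemma 3 (Circuit Simulation).** *Fix $\xi>0$, and let $S$ be sufficiently large. Consider a circuit with at most $S$ gates and $r\ge S^\xi$ inputs. In time $O(S)$, one can construct an instance as in Theorem 6 with $n=\Theta(S)$ nodes, together with a node set $X$, such that the following holds for $b=n/(200r)$. If some input is sufficient, then $\max_X\psi\ge b$. Otherwise, $\max_X\psi\le b/4$.*

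*Proof.* Add $Z=100r$ dummy inputs, and combine them with the old output by a tree of OR gates. Fix an integer $B>3/\xi$.

Create a *source* node for each input, and let $X$ be the set of sources of the original inputs. Create a *bundle* of $2B$ nodes for each gate, including each input. Let $n_0=\Theta(S)$ be an upper bound on the number of nodes so far, and add $100n_0$ followers. The activation rules are as follows.

| Node | In-neighbors | Active in-neighbors required |
|---|---|---|
| In an input bundle | Its source | $1$ |
| In an OR bundle | Both argument bundles | $2B$ |
| In an AND bundle | Both argument bundles | $4B$ |
| Source or follower | The output bundle | $2B$ |

For a seed set $Q$, evaluate the circuit with exactly those inputs true whose sources lie in $Q$. The bundles of all true gates become active. If the output is true, then all sources become active, and hence so does every node.

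Call $Q$ *clean* if it contains fewer than $B$ nodes of each bundle. We claim that if $Q$ is clean and the output is false, then the final active set consists of $Q$ and the bundles of the true gates. Indeed, this set activates nothing further:

- A false input has an inactive source.
- A node of a false OR gate sees fewer than $2B$ active nodes.
- A node of a false AND gate sees fewer than $3B$ active nodes.
- A source or follower sees fewer than $B$ active nodes.

Call an order *bad* if some $B$ nodes of one bundle precede all dummy sources. For large $S$, a random order is bad with probability at most

$$O(S)\cdot4^B\cdot B!/Z^B\le n^{-2}.$$

Fix $x\in X$, and let $\boldsymbol Q$ be the set of its predecessors. If $x$ is the first source and the order is not bad, then $\boldsymbol Q$ and $\boldsymbol Q\cup\{x\}$ are clean, and $\boldsymbol Q$ activates only itself.

*Suppose that the input of $x$ is sufficient.* The node $x$ is the first source with probability $1/(Z+r)$. Conditional on this event, $\mathbb E|\boldsymbol Q|\le n/(Z+r)$. Unless the order is bad, the marginal contribution of $x$ is then $n-|\boldsymbol Q|$. All marginal contributions are nonnegative, so

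$$\psi_x\ge\frac1{Z+r}\Big(n-\frac n{Z+r}\Big)-\frac1n\ge\frac n{2Z}=b.$$

*Suppose that the input of $x$ is not sufficient.* There are three cases.

- If a dummy source precedes $x$, the marginal contribution is $0$.
- If $x$ is the first source and the order is not bad, the marginal contribution is at most $n_0\le n/100$.
- The event that $x$ precedes all dummy sources but is not the first source has probability $\frac1{Z+1}-\frac1{Z+r}\le\frac1{100Z}$.

Adding the contribution of bad orders, we get

$$\psi_x\le\frac n{100Z}+\frac n{100Z}+\frac1n\le\frac n{8Z}=\frac b4.\qquad∎$$

In both applications below, we first simplify the circuit to remove empty ORs and repeated arguments. If it becomes the constant false, the batch has no solution. As in Appendix C, we amplify the success probability by repetition.

**Proof of Theorem 6(a).** First let $0<\theta<1$. We may assume that $\delta\le1-\theta$ and that neither list contains the zero vector.

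Cover the first list by batches of $r=\lceil N^{1-\theta}\rceil$ vectors. For a batch $A$, use one input $x_a$ for each $a\in A$, and form the circuit

$$\bigvee_{u}\ \bigwedge_{k:\,u_k=1}\ \bigvee_{a\in A:\,a_k=0}x_a,$$

where $u$ ranges over the second list. The input $x_a$ is sufficient exactly when $a$ is orthogonal to some $u$.

The $d$ innermost ORs are shared, so Lemma 3 applies with $S=\Theta(Nd)$ and $\xi=(1-\theta)/2$. Since $d\to\infty$, we have $b=n/(200r)\ge n^\theta$ for large $N$. An estimate at resolution $n^\theta$ therefore decides the batch. The total time is

$$\tilde O\big(N^\theta\,(Nd)^{2-\theta-\delta}\big)=\tilde O(N^{2-\delta}),$$

which contradicts Assumption 2.

The case $\theta=0$ follows, because an estimate at resolution $1$ is also an estimate at resolution $n^{\theta'}$ for arbitrarily small $\theta'>0$.

**Proof of Theorem 6(b).** Cover the nodes of an $N$-node graph $F$ by batches of $r=\lceil N^\gamma\rceil$ nodes, with one input for each node in the batch. Let $y_u$ be the OR of the inputs adjacent to $u$. Let the output be the OR of $y_u\wedge y_v$ over all edges $uv$ of $F$. An input is sufficient exactly when its node lies in a triangle.

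Apply Lemma 3 with $S=\Theta(N^2)$ and $\xi=\gamma/3$. Then $b=\Theta(N^{2-\gamma})\ge n^{1-\gamma}$ for large $N$. The assumed algorithm therefore detects a triangle in time

$$\tilde O\big(N^{1-\gamma}\cdot N^{2+\gamma/2}\big)=\tilde O(N^{3-\gamma/2}),$$

which contradicts Assumption 1. ∎
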